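# Gap-Free Gradient Alignment of the Discrete-Time SUSD Method With a Sharp Step-Size Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter studies the Speeding-Up and Slowing-Down (SUSD) method, in which a swarm searches for a minimum by moving along the least principal axis of its covariance. Al-Abri, Lin, Tao and Zhang proved that the alignment of this axis with the negative gradient is locally input-to-state stable. Their result concerns continuous time, and it degenerates when the least eigenvalue, or the gap above it, tends to zero. We prove an exponential estimate for the discrete iteration that involves neither quantity. It holds for small, slowly varying disturbances, for initial directions bounded away from steepest ascent, and for normalized step sizes up to any constant below 2. The limit 2 is sharp. For a sufficiently small swarm under the exponential mapping, we verify the disturbance bounds from the initial data and find the worst-case order of the final error. In this regime the swarm stalls after traveling a bounded multiple of its diameter. A modified iteration, given the smoothness constants and a suitable initialization, reaches an $\epsilon$-stationary point of an $(L_0,L_1)$-smooth function with initial gap $\Delta$ in $O(1+\Delta L_0/\epsilon^2+\Delta L_1/\epsilon)$ iterations.**

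***Index Terms*—Derivative-free optimization, input-to-state stability, principal component analysis, discrete-time systems.**

## I. Introduction

Derivative-free methods minimize an objective using only its values [2], [3]. The SUSD method of Al-Abri, Lin, Tao and Zhang [1] is such a method, intended for objectives whose gradients may be very large or very small. Its agents all move along the least principal axis of the swarm, at speeds set by their own function values. The differences in speed turn the axis.

The strategy originates in robotic source seeking [4], [5]. Principal components were brought into it in [6], and a three-dimensional version was analyzed in [7]. Later, Al-Abri and Zhang [8] used singular perturbations to prove stability results for a distributed version, applied to planar fields. To our knowledge, these analyses all concern continuous time.

The closest result is [1, Th. 1], which treats an arbitrary dimension $d$. Let $\lambda_1\le\dots\le\lambda_d$ be the covariance eigenvalues. That theorem gives local input-to-state stability (ISS) of the alignment error while the gradient norm exceeds a threshold $\mu$ and a disturbance obeys an assumed bound. The threshold and the guaranteed decay rate carry, respectively, the factors

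$$\frac{(d-1)(\lambda_d-\lambda_1)}{\lambda_1(\lambda_2-\lambda_1)}\qquad\text{and}\qquad\frac{\lambda_1}{\lambda_d-\lambda_1}.\tag{1}$$

It therefore gives no information for a swarm of $d$ agents, where $\lambda_1=0$. For larger swarms, alignment itself can drive $\lambda_1$ to zero exponentially. The discrete iteration is left for future work in [1, Remark 3], where a similar result is anticipated for small steps.

This letter makes four contributions.

**i)** We prove a discrete-time exponential ISS estimate that involves neither $\lambda_1$ nor $\lambda_2-\lambda_1$ (Theorem 1). It requires a small, slowly varying disturbance, an initial direction away from steepest ascent, and normalized steps bounded below 2. A continuous-time version follows for both mappings of [1] (Corollary 1).

**ii)** For the algorithm of [1] with a small swarm, we derive the disturbance bounds from the initial data, without assuming differentiability. The swarm aligns and then stalls (Theorem 2).

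**iii)** We modify the algorithm to prevent stalling. With known smoothness constants and a suitable initialization, it attains the iteration bound known for gradient methods on $(L_0,L_1)$-smooth functions [10], [11] (Theorem 3).

**iv)** We show by exact examples that the step-size limit is sharp, and that the gradient threshold and the final error in ii) have the right order.

The main difficulty is that an eigenvector reacts to a perturbation in inverse proportion to the eigenvalue gap. We add a small correction to the directional derivative that cancels this effect, even when eigenvalues collide.

## II. Problem Formulation

We wish to minimize $z:\mathbb R^d\to\mathbb R$, $d\ge2$, using function values only. Theorem 1 is a statement about the step lengths and places no direct condition on $z$. Theorems 2 and 3 use, respectively, the following assumptions.

*Assumption 1:* For a ball $B$, a vector $g\ne0$ and a number $\sigma\ge0$, the function $\psi(x)=z(x)-\langle g,x\rangle$ is $\sigma\|g\|$-Lipschitz on $B$.

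*Assumption 2:* The function $z$ is $C^2$ and bounded below, and $\|\nabla^2z\|\le L_0+L_1\|\nabla z\|$ everywhere, where $L_0,L_1\ge0$ are not both zero.

The smoothness condition in Assumption 2 was introduced in [9]. It allows exponentially growing gradients.

For a vector $(u_i)\in\mathbb R^M$ with mean $u_a$, let $[u_i]$ be the vector with entries $(u_i-u_a)/\sqrt M$. Then $\|[u_i]\|\le\max_i|u_i-k|$ for every constant $k$. A superscript $+$ denotes the next iterate.

## III. The SUSD Optimization Algorithm

Take $M\ge d$ agents $x_i\in\mathbb R^d$ with center $x_c$, and put $y_i=x_i-x_c$. Let $Y$ be the matrix with rows $y_i^{\mathsf T}/\sqrt M$. The covariance $C=Y^{\mathsf T}Y$ has eigenvalues $\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $v=v_1,v_2,\dots,v_d$. It differs from the matrix in [1] by the factor $1/M$.

Throughout, we assume $\lambda_2(0)>0$. We allow $\lambda_1=0$ and $\lambda_1=\lambda_2$. A swarm of diameter $D$ has *aspect ratio* $\chi=D/\sqrt{\lambda_2}\ge1$.

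One SUSD step is

$$x_i^+=x_i+h_iv,\qquad i=1,\dots,M.\tag{2}$$

The next direction $v^+$ is any unit eigenvector of $C^+$ for $\lambda_1^+$ with $\langle v^+,v\rangle\ge0$. This sign convention is the discrete counterpart of the continuity of $v$ used in [1].

Let $z_i=z(x_i)$ and $\bar z=\min_iz_i$. In [1] one takes $h_i=\eta f_i$, with either the *linear mapping* or the *exponential mapping*:

$$f_i=\gamma z_i\qquad\text{or}\qquad f_i=\gamma\,(1-e^{\bar z-z_i}),\qquad \eta,\gamma>0.\tag{3}$$

The second choice is [1, Algorithm 1], which we run without a stopping rule.

*The Tempered Mapping:* For Theorem 3 we add a base speed, a temperature $\Gamma_t$, and a *formation step*. The formation step keeps the center fixed and replaces $y_i^+$ by

$$\langle y_i^+,v^+\rangle v^++\sum_{k\ge2}\sqrt{\lambda_k/\lambda_k^+}\,\langle y_i^+,v_k^+\rangle v_k^+.\tag{4}$$

**Algorithm 1** Tempered SUSD

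> **Input:** agents $x_i(0)$, direction $v(0)$, and $\ell,\alpha,\Gamma_0>0$.
> For $t=0,1,\dots$:
> 1. Apply (2) with $h_i=\ell\,\big(2-\exp((\bar z_t-z_i)/\Gamma_t)\big)$.
> 2. Compute $v^+$, apply (4), and evaluate $z$ at the agents.
> 3. Set $\Gamma_{t+1}=e^{\alpha}\Gamma_t$ if $\bar z_t-\bar z_{t+1}>\Gamma_t$, and $\Gamma_{t+1}=e^{-\alpha}\Gamma_t$ otherwise.

*Remark 1:* A base speed and formation keeping across the direction of travel are ideas from the robotic SUSD literature [4]–[6]. Multiplicative adaptation is a standard device in direct search [3]. Step (4) uses no function values.

## IV. The Optimization Dynamics

This section describes one step exactly. Choose a reference vector $G\ne0$ and define the residual $\omega$ by

$$[h_i]=YG+\omega.\tag{5}$$

For $h_i=\eta f(x_i)$, the natural choice is $G=\eta\nabla f(x_c)$. We call $s=\|G\|$ the *normalized step size*. Let $\phi\in[0,\pi]$ be the angle between $v$ and $-G$, and set

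$$c=\cos\phi,\qquad\theta=1-c,\qquad\delta=\|\omega\|/\sqrt{\lambda_2},\qquad\rho=\lambda_1^+/\lambda_2.$$

With the natural choice of $G$, $\theta$ is the alignment error of [1].

**Lemma 1:** Under (2), $\rho\le1$, $\lambda_k^+\ge\lambda_k$ for $k\ge2$, and $\lambda_2^+\le(1+s+\delta)^2\lambda_2$.

*Proof:* We have $Y^+=Y(I+Gv^{\mathsf T})+\omega v^{\mathsf T}$. Thus $C^+$ and $C$ define the same quadratic form on $v^\perp$, and Cauchy interlacing gives $\lambda_{k-1}^+\le\lambda_k\le\lambda_k^+$. Each singular value of $Y^+$ is at most $(1+s)$ times the corresponding singular value of $Y$, plus $\|\omega\|$. This gives the last claim. ∎

Let $P=I-vv^{\mathsf T}$. Decompose $\omega=Yq+\omega^\circ$, where $q\perp v$ and $\omega^\circ\perp Yv_k$ for all $k\ge2$. Then $\|q\|\le\delta$ and $\|\omega^\circ\|\le\|\omega\|$. Define

$$b=PG+q,\qquad n=\|b\|,\qquad w=(1-sc)Yv+\omega^\circ.$$

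Note that $|n-s\sin\phi|\le\delta$. Write $v^+=\beta v+u$, with $\beta\ge0$ and $u\perp v$. For vectors in $v^\perp$, a subscript $k$ denotes the component along $v_k$.

The next lemma is a discrete analogue of [1, Lemma 1]. Its proof is a classical secular-equation computation [12].

**Lemma 2:** We have $\lambda_1^+(1+n^2)\le\|w\|^2$ and

$$\lambda_k(u_k+\beta b_k)=\lambda_1^+u_k,\qquad k\ge2.\tag{6}$$

If $\beta=0$, then $\rho=1$ and $\langle b,u\rangle=0$. If $\beta>0$, then $p=u/\beta$ and $m=-\langle b,p\rangle$ satisfy

$$\lambda_1^+(1+m)=\|w\|^2,\qquad m\ge\max\{n^2,(1-\rho)\|p\|^2\},\tag{7}$$

$$(1-\rho)\|p\|\le n,\qquad\|p+b\|\le\rho\|p\|.\tag{8}$$

*Proof:* We have $Y^+v=w+Yb$, and $w\perp Yv_k$ for $k\ge2$. Hence, for any scalar $\beta'$ and any $u'\perp v$,

$$\|Y^+(\beta'v+u')\|^2=\beta'^2\|w\|^2+\sum_{k\ge2}\lambda_k(u'_k+\beta'b_k)^2.$$

Testing this form on $v-b$ gives the first inequality. Its eigenvector equations are (6) and, after substituting (6),

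$$\beta\|w\|^2=\lambda_1^+(\beta-\langle b,u\rangle).$$

If $\beta=0$, then (6) and Lemma 1 force $\lambda_1^+=\lambda_2>0$, so $\langle b,u\rangle=0$. If $\beta>0$, the last display is the equality in (7). Moreover, $b_k=-(1-\lambda_1^+/\lambda_k)p_k$, and the factors in parentheses lie in $[1-\rho,1]$. The remaining inequalities follow componentwise. ∎

We now introduce the *corrected slope*

$$a=sc-\xi,\qquad\xi=\langle Yv,\omega\rangle/\lambda_2.\tag{9}$$

Since $\|Yv\|^2=\lambda_1\le\lambda_2$, we have $|\xi|\le\delta$. Put $J=\beta a-\langle b,u\rangle$. By Lemma 2, $J=0$ if $\beta=0$, and $J=\beta(a+m)$ otherwise.

**Lemma 3:** We have

$$\|w\|^2\le\lambda_2\big((1-a)^2+\delta^2\big),\tag{10}$$

$$a^+\ge J-\|G^+-G\|-\frac{\|\omega^+-\omega\|}{\sqrt{\lambda_2}}-4\delta(s+\delta).\tag{11}$$

*Proof:* Since $\langle Yv,\omega^\circ\rangle=\lambda_2\xi$,

$$\|w\|^2/\lambda_2\le(1-sc)^2+2(1-sc)\xi+\delta^2\le(1-a)^2+\delta^2.$$

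Next, $Y^+v^+=\beta w+Y(u+\beta b)$. By (6),

$$\langle Y^+v^+,\omega\rangle=\beta(1-sc)\lambda_2\xi+\beta\|\omega^\circ\|^2+\lambda_1^+\langle u,q\rangle.$$

Also $-\langle G,v^+\rangle=\beta sc-\langle b-q,u\rangle$. Therefore $\tilde a=-\langle G,v^+\rangle-\langle Y^+v^+,\omega\rangle/\lambda_2$ satisfies

$$\tilde a=J+(1-\rho)\langle q,u\rangle+\beta sc\,\xi-\beta\|\omega^\circ\|^2/\lambda_2.$$

The factor $1-\rho$ removes the dependence on the gap: Lemma 2 gives $(1-\rho)\|u\|\le n\le s+\delta$. It follows that $\tilde a\ge J-2\delta(s+\delta)$.

Finally, $\|Y^+v^+\|\le\sqrt{\lambda_2}$ and $\lambda_2^+\ge\lambda_2$ imply

$$|a^+-\tilde a|\le\|G^+-G\|+\frac{\|\omega^+-\omega\|}{\sqrt{\lambda_2}}+\delta\Big(1-\frac{\lambda_2}{\lambda_2^+}\Big).$$

By Lemma 1, the last term is at most $2\delta(s+\delta)$. ∎

**Lemma 4:** Let $s\le2$ and $\delta\le1/2$.

1. If $a\le1/2$, then $J\ge a-\delta^2+n^2/10$.
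2. If $a>1/2$ and $(1-a)^2+\delta^2\le1-\iota$ for some $\iota>0$, then $J\ge\max\{1/3,\ a-n^2/\iota^2\}$.

*Proof:* For the first part, put $a'=a-\delta^2\in[-3,1/2]$ and $n_0=n^2/10$. Note that $n\le5/2$. As $2(1-a)\ge1$, (10) gives $\|w\|^2\le\lambda_2(1-a')^2$. We must show that $J\ge a'+n_0$.

If $\beta=0$, Lemma 2 gives $n^2\le-a'(2-a')$. Hence $a'\le0$ and $n^2\le5|a'|$, so $a'+n_0\le0=J$.

Let $\beta>0$. Then $J\ge(a'+m)/\sqrt{1+\|p\|^2}$, and (7) yields

$$\big(m+a'(2-a')\big)\|p\|^2\le(1-\rho)(1+m)\|p\|^2\le m(1+m).\tag{12}$$

There are three cases.

If $a'+n_0\le0$, then $J\ge\min\{0,a'+m\}\ge a'+n_0$.

If $a'\le0<a'+n_0$, then $|a'|<m/10$, and (12) gives $\|p\|^2\le2(1+m)$. Thus

$$J\ge\frac{0.9\,m}{\sqrt{3+2m}}\ge\frac{0.9\,n^2}{\sqrt{3+2n^2}}\ge n_0\ge a'+n_0.$$

If $a'>0$, then $J>0$, and (12) gives $\|p\|^2\le m(1+m)/(a'+m)$. Thus

$$J^2\ge(a'+m)\,\frac{(a'+m)^2}{a'+2m+m^2}.$$

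Cross-multiplication shows that the fraction is at least $a'$ and at least $m/(2+m)$. The latter is at least $n^2/(2+n^2)\ge n_0$. Hence $J^2\ge(a'+10n_0)\max\{a',n_0\}\ge(a'+n_0)^2$.

For the second part, (10) and Lemma 2 give $\rho\le1-\iota$, so $\beta>0$. By (7), $\rho(1+m)\le1$, and therefore $\|p\|^2\le m/(1-\rho)\le1+m$. This gives $J\ge(1/2+m)/\sqrt{2+m}\ge1/3$. Also $a<2$, and $\|p\|\le n/\iota$ by (8). Hence $J\ge a(1-\|p\|^2/2)\ge a-n^2/\iota^2$. ∎

The formation step (4) restores $\lambda_2,\dots,\lambda_d$ and leaves $\lambda_1^+$ and $Y^+v^+$ unchanged. Since $\lambda_1^+\le\lambda_2$, the vector $v^+$ remains a least eigenvector. Consequently, Lemmas 1–4 also hold when (2) is followed by (4).

## V. The Convergence Analysis

Consider a run of (2), with or without (4), with arbitrary step lengths and reference vectors $G_t$. Let $S_t=\sum_{j<t}s_j$. We say that the disturbance has *size at most $\nu$ up to time $T$* if

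$$\delta_t\le\nu s_t\quad(t\le T),\qquad\|G_{t+1}-G_t\|+\frac{\|\omega_{t+1}-\omega_t\|}{\sqrt{\lambda_2(t)}}\le\nu s_t^2\quad(t<T).\tag{13}$$

**Theorem 1:** For each $\iota\in(0,1/4]$ there are $\nu_0>0$ and $K\ge1$, depending only on $\iota$, with the following property. Suppose that $\theta_0\le2-\iota$, that $0<s_t\le2-\iota$ for $t\le T$, and that (13) holds with $0\le\nu\le\nu_0$. Then

$$\theta_t\le K(\theta_0+\nu)\,e^{-\iota S_t/2}+K\nu^2,\qquad0\le t\le T.\tag{14}$$

*Proof:* All implied constants depend only on $\iota$, and $\nu_0\le1/4$ is taken small in terms of $\iota$. All time indices are at most $T$.

Let $V=1-a/s$. Then $|V-\theta|\le\nu$ and $n^2=s^2\theta(2-\theta)+O(\nu s^2)$. By (13),

$$\Big|\frac{a^+}{s^+}-\frac{a^+}{s}\Big|=\frac{|a^+|}{s^+}\,\frac{|s^+-s|}{s}\le(1+\nu)\nu s.$$

So (11) gives $V^+\le1-J/s+O(\nu s)$. If $a>1/2$, then $|1-a|\le1-\iota+2\nu$, and hence $(1-a)^2+\delta^2\le1-\iota$. Lemma 4 now yields

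$$V^+\le\begin{cases}V-\dfrac{s}{10}\theta(2-\theta)+O(\nu s),&a\le1/2,\\[2mm]\min\{5/6,\ V+O(s\theta)\}+O(\nu s),&a>1/2.\end{cases}\tag{15}$$

*Step 1: The direction enters a descent cone.* If $1/2\le V\le2-\iota/2$, then $\theta(2-\theta)\ge\iota/4$, and the first line of (15) is at most $V-\iota s/50$. If $V<1/2$ or $a>1/2$, then (15) gives $V^+\le6/7$. Since $V_0\le2-\iota/2$, induction gives

$$V_t\le\max\{6/7,\ 2-\iota/2-\iota S_t/50\}.$$

Thus $c_t\ge1/8$ whenever $S_t\ge100/\iota$.

*Step 2: The swarm flattens.* The bounds on $s$ and $\iota$ imply

$$|1-sc'|\le1-\iota s/2\qquad\text{for all }c'\in[1/8,1].\tag{16}$$

Let $\tau=\sqrt{\lambda_1/\lambda_2}\le1$. Once $c\ge1/8$, Lemmas 1 and 2 give

$$\tau^+\le\sqrt\rho\le\|w\|/\sqrt{\lambda_2}\le(1-\iota s/2)\tau+\nu s.$$

If $t_1$ is the first index with $S_{t_1}\ge100/\iota$, then $S_{t_1}\le100/\iota+2$ and

$$\sqrt{\rho_t}\le e^{-\iota(S_{t+1}-S_{t_1})/2}+2\nu/\iota,\qquad t\ge t_1.$$

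Hence there is $S^*$, depending only on $\iota$, such that $c_t\ge1/8$ and $\rho_t\le\iota/8$ whenever $S_t\ge S^*$.

*Step 3: The angle contracts.* Let $S_t\ge S^*$. Then $\beta>0$, and $v^+$ is a positive multiple of $v+p$. By (8),

$$\|p+PG\|\le\frac{\rho n}{1-\rho}+\delta\le\frac{\iota s\phi}{4}+2\delta.$$

The direction of $v-PG$ is obtained by turning $v$ toward $-G$ through the angle $\arctan(s\sin\phi)$. Since $\phi\le\pi/2$, and $x/2\le\arctan x\le x$ on $[0,2]$, this angle equals $sc'\phi$ for some $c'\in[1/\pi,1]$.

Radial projection from $v+v^\perp$ to the unit sphere does not increase lengths. The angle between $G$ and $G^+$ is $O(\nu s)$. The triangle inequality for angles and (16) therefore give

$$\phi^+\le(1-\iota s/4)\phi+O(\nu s).$$

If $t_2$ is the first index with $S_{t_2}\ge S^*$, it follows that

$$\phi_t\le\phi_{t_2}e^{-\iota(S_t-S_{t_2})/4}+O(\nu),\qquad t\ge t_2.\tag{17}$$

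*Step 4: The transient is bounded.* Put $W=V+2\nu\ge\theta+\nu$. Both lines of (15) give $W^+\le(1+O(s))W$. Hence $\theta_t=O(\theta_0+\nu)$ as long as $S_t\le S^*+2$. This proves (14) for those times, which include $t_2$ if it exists. For later times, combine this bound with (17) and $2\phi^2/\pi^2\le\theta\le\phi^2/2$. ∎

The constants do not deteriorate as the steps tend to zero. This allows us to return to the setting of [1, Th. 1].

**Corollary 1:** Let $z\in C^2$. Consider a solution of $\dot x_i=f_iv$ on $[0,T]$, under either mapping in (3), along which $\lambda_1$ is simple and $v$ is continuous. Then $f_i=f(x_i)$ for a time-independent $C^2$ function $f$.

At each time, let $D$ and $\chi$ be the diameter and aspect ratio, let $F=\max_i|f_i|$, and let $L_f$ be the maximum of $\|\nabla^2f\|$ on the convex hull of the agents. Suppose that $\theta(0)\le2-\iota$, that $0<\nu\le\nu_0$, and that on $[0,T]$

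$$\|\nabla f(x_c)\|>\max\Big\{\frac{\chi L_fD}{\nu},\ \sqrt{\frac{3\chi L_fF}{\nu}}\Big\}.\tag{18}$$

Then the alignment error between $v$ and $-\nabla z(x_c)$ satisfies (14) with $S_t=\int_0^t\|\nabla f(x_c)\|$.

*Proof:* Under the exponential mapping, $\bar z$ is Lipschitz in time. At almost every time its derivative equals $\dot z_j$ for a minimizing agent $j$, which is at rest. So $\bar z$ is constant, and $f$ is time-independent. Under both mappings, $g=\nabla f(x_c)$ is a positive multiple of $\nabla z(x_c)$.

The remainder $R_i=f(x_i)-f(x_c)-\langle g,y_i\rangle$ satisfies

$$|R_i|\le L_fD^2/2,\qquad\dot R_i=\langle\nabla f(x_i)-g,\dot x_i\rangle-\langle\dot g,y_i\rangle.$$

Since $\|\dot g\|\le L_fF$, we have $|\dot R_i|\le2L_fFD$. Thus (18) gives

$$\|[R_i]\|<\nu\|g\|\sqrt{\lambda_2},\qquad\|\dot g\|+\|[\dot R_i]\|/\sqrt{\lambda_2}<\nu\|g\|^2.$$

Near the trajectory, the vector field, $g$ and the $R_i$ are $C^1$ functions of the configuration. For small $\eta$, Euler's scheme is (2) with $h_i=\eta f(x_i)$. It converges uniformly on $[0,T]$, together with the difference quotients of $g$ and $R_i$. So (13) holds for small $\eta$, with $G=\eta g$ and $\omega=\eta[R_i]$. Apply Theorem 1 and let $\eta\to0$. ∎

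*Remark 2:* Neither factor in (1) appears in Corollary 1, and no separate disturbance bound is assumed. The dimension enters only through the swarm geometry in (18). The disturbance is measured differently in [1], so the hypotheses of the two results are not formally nested. We have not optimized $K$ or $\nu_0$.

We next treat the algorithm of [1], with no hypothesis on its trajectory.

**Theorem 2:** For each $\iota\in(0,1/4]$ there are $R,K_1,\nu_1>0$, depending only on $\iota$, with the following property. Let $D$ and $\chi$ be the initial diameter and aspect ratio. Let Assumption 1 hold on the closed ball $B$ of radius $RD$ about $x_c(0)$, and measure $\theta$ against $-g$. Suppose that

$$\theta_0\le2-\iota,\qquad s:=\eta\gamma\|g\|\le2-\iota,\qquad\bar\nu:=\chi(\sigma+\|g\|D)\le\nu_1.\tag{19}$$

Then iteration (2) with the exponential mapping has the following properties.

1. For all $t\ge0$, $\ \theta_t\le K_1(\theta_0+\bar\nu)e^{-\iota st/2}+K_1\bar\nu^2$.
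2. Every agent stays in $B$ and travels a total distance of at most $RD$. The agents converge to points on one level set of $z$.
3. $\limsup_{t\to\infty}\theta_t\le(R\chi\sigma)^2$.

*Proof:* We choose $R\ge2$ below, and then take $\nu_1\le1$ small in terms of $R$ and $\iota$. Since $\sigma\le1$, $z$ is $2\|g\|$-Lipschitz on $B$. Assume inductively that all agents lie in $B$ at times $0,\dots,T$.

Put $\zeta_i=z_i-\bar z$ and $E_t=\max_i\zeta_i$. Then $E_t\le\bar E:=4R\|g\|D$. The function $Q(\zeta)=\zeta-1+e^{-\zeta}$ satisfies $Q(0)=0$ and $0\le Q'(\zeta)\le\zeta$ for $\zeta\ge0$. With the constant reference vector $G=\eta\gamma g$,

$$h_i=\eta\gamma\big(\zeta_i-Q(\zeta_i)\big),\qquad\omega=\eta\gamma\,[\psi(x_i)-Q(\zeta_i)].$$

We have $0\le h_i\le\eta\gamma E_t\le4RsD$. In a step between times $t$ and $t+1\le T$, therefore, $\psi(x_i)$ changes by at most $4R\sigma\|g\|sD$, and $\zeta_i$ changes by at most $16R\|g\|sD$. Consequently,

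$$\|\omega\|\le sD(R\sigma+16R^2\|g\|D),\qquad\|\omega^+-\omega\|\le s^2D(4R\sigma+64R^2\|g\|D).$$

As $\lambda_2$ is nondecreasing, (13) holds with $\nu=64R^2\bar\nu$. For small $\nu_1$, Theorem 1 applies and $K\nu^2\le1/4$. Hence $c_t\ge1/2$ when $t\le T$ and $st\ge\bar S:=(2/\iota)\log(12K)$.

For $t<T$ we have

$$z_i^+-\bar z=(1-sc)\zeta_i+sc\,Q(\zeta_i)+\psi(x_i^+)-\psi(x_i).$$

The terms after the first total at most $s(\bar E+\sigma)E_t$ in absolute value. For small $\nu_1$, this gives

$$E_{t+1}\le\big(|1-sc_t|+\iota s/4\big)E_t.$$

The factor is always at most $1+2s$. By (16), it is at most $1-\iota s/4$ once $st\ge\bar S$. Since $E_0\le2\|g\|D$,

$$E_t\le2K_0\|g\|D\,e^{-\iota st/4}\quad(t\le T),\qquad K_0=e^{3(\bar S+2)}.\tag{20}$$

Up to time $T+1$, each agent thus travels at most $\eta\gamma\sum_{t\le T}E_t\le16K_0D/\iota$. The constant $K_0$ does not depend on $R$, so we may take $R=2+16K_0/\iota$. Each agent starts within $D$ of $x_c(0)$, and so lies in $B$ at time $T+1$. This closes the induction.

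Claim 1 now follows from (14). Claim 2 follows from the bound on the path lengths and (20). Finally, $[z_i]=Yg+[\psi(x_i)]$, so

$$\sqrt{\lambda_2(0)}\,\|g\|\sin\phi_t\le\|Y_tg\|\le E_t+\sigma\|g\|RD.$$

Claim 3 follows because $E_t\to0$, and $\theta\le\sin^2\phi$ when $c\ge0$. ∎

*Remark 3:* If $\nabla z$ is $L$-Lipschitz on $B$, take $g=\nabla z(x_c(0))$ and $\sigma=RLD/\|g\|$. Define

$$\mu_*=LD^2/\sqrt{\lambda_2(0)}.\tag{21}$$

The last condition in (19) then holds if $2R\mu_*/\nu_1\le\|g\|\le\nu_1/(2\chi D)$. At a nonstationary point, any fixed shape satisfies this once it is scaled down enough. The asymptotic angle to $-g$, and also to $-\nabla z(x_c(t))$, is $O(\mu_*/\|g\|)$.

For linear $z$ we obtain $\theta_t\to0$. In that case $\lambda_1\le E_t^2/\|g\|^2$ decays exponentially, so the rate factor in (1) vanishes along the trajectory.

Theorem 2 also shows that alignment does not imply minimization. Under (19), the best value improves by at most $2R\|g\|D$ over the entire run, even if $z$ is linear. Algorithm 1 removes this obstruction.

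**Theorem 3:** There are absolute constants $\alpha_0,K_2>0$ with the following property. Let Assumption 2 hold, let $\epsilon>0$ and $0<\alpha\le\alpha_0$, and put

$$\Delta=z(x_c(0))-\inf z,\qquad\Lambda=\frac{L_0}{\epsilon}+L_1,\qquad\ell=\frac{\alpha}{16\Lambda},\qquad r^2=2M\operatorname{tr}C(0).$$

Write $g_t=\nabla z(x_c(t))$ and measure $\theta_t$ against $-g_t$. Suppose that

$$\theta_0\le7/4,\qquad\ell\|g_0\|\le\Gamma_0\le2\ell\|g_0\|,\qquad r^2\le\alpha\ell\sqrt{\lambda_2(0)}.\tag{22}$$

Then Algorithm 1 reaches $\|g_t\|\le\epsilon$ for some

$$t\le K_2\Big(1+\frac{\Delta}{\alpha}\Big(\frac{L_0}{\epsilon^2}+\frac{L_1}{\epsilon}\Big)\Big).$$

*Proof:* Implied constants are absolute, and $\alpha_0$ is small. Suppose that $\|g_t\|>\epsilon$ for $0\le t\le N$. We bound $N$.

The formation step preserves $\lambda_2,\dots,\lambda_d$. Hence $\|y_i\|^2\le M\operatorname{tr}C(t)\le r^2$ at all times. Since $\sqrt{\lambda_2}\le r$, (22) gives $r\le\alpha\ell$. Also $\ell\le h_i\le2\ell$. So the agents at times $t$ and $t+1$ lie within $4\ell$ of $x_c(t)$.

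For $t\le N$, Assumption 2 gives $\|\nabla^2z\|\le\Lambda(\|g_t\|+\|\nabla z-g_t\|)$. By Grönwall's inequality along segments, within $4\ell$ of $x_c(t)$ we have

$$\|\nabla z-g_t\|\le(e^{\alpha/4}-1)\|g_t\|\le\frac{\alpha}{2}\|g_t\|,\qquad\|\nabla^2z\|\le\frac{\|g_t\|}{\ell}.\tag{23}$$

In particular, $\|g_{t+1}\|/\|g_t\|\in[e^{-\alpha},e^{\alpha}]$. Take $G_t=\ell g_t/\Gamma_t$, so that $s_0\in[1/2,1]$. The ratio $s_{t+1}/s_t$ lies in $[e^{-2\alpha},1]$ if the temperature is raised, and in $[1,e^{2\alpha}]$ if it is lowered.

We claim that $s_t\in[1/4,3/2]$ for all $t\le N$. Assume this up to time $T\le N$. For $t\le T$, we have $(z_i-\bar z_t)/\Gamma_t=O(r/\ell)$, so $h_i=\ell(1+O(\alpha))$. Taylor expansion of the exponential and of $z$, using (23), gives

$$h_i=k_t+\langle G_t,y_i\rangle+O(r^2/\ell),$$

where $k_t$ does not depend on $i$. Thus $\delta_t=O(\alpha)$ by (22). Also $\|G_{t+1}-G_t\|=O(\alpha)$. Since $s_t\ge1/4$ and $\lambda_2$ is constant, (13) holds with $\nu=O(\alpha)$.

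Theorem 1 with $\iota=1/4$ now gives an absolute integer $t_0$ such that $c_t\ge0.9$ for $t_0\le t\le T$. Moreover, by (23) and $r\le\alpha\ell$, for $t\le T$,

$$z(x_c(t))-z(x_c(t+1))=\ell\|g_t\|\big(c_t+O(\alpha)\big),\tag{24}$$

$$(\bar z_t-\bar z_{t+1})/\Gamma_t=s_t\big(c_t+O(\alpha)\big).\tag{25}$$

If $T<t_0$, then $s_{T+1}\in[e^{-2\alpha t_0}/2,\ e^{2\alpha t_0}]\subset[1/4,3/2]$. If $T\ge t_0$, then (25) shows that the temperature is raised when $s_T\ge5/4$ and lowered when $s_T\le1/2$. Together with the bounds on $s_{T+1}/s_T$, this again gives $s_{T+1}\in[1/4,3/2]$. The claim follows.

By (23), a step of length $\ell$ from $x_c(0)$ along $-g_0$ lowers $z$ by at least $\ell\|g_0\|/2$. Hence $\ell\|g_0\|\le2\Delta$. Suppose that $N>t_0$. By (24), the first $t_0$ iterations raise $z(x_c)$ by at most $2t_0e^{\alpha t_0}\ell\|g_0\|\le8t_0\Delta$. Each later iteration up to time $N$ lowers it by at least $\ell\epsilon/2$. Therefore

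$$(N-t_0)\,\ell\epsilon/2\le(1+8t_0)\Delta.$$

Substituting the value of $\ell$ completes the proof. ∎

*Remark 4:* With $\alpha=\alpha_0$, this is the order of the iteration bound for gradient methods in [10] and [11, Th. 3.1]. It contains no upper bound on the gradient. Each iteration costs $M$ evaluations, and $M=d$ is allowed. The method needs $L_0$, $L_1$, and the initial gradient norm up to a factor of two. Theorem 3 is a guarantee for a variant of SUSD, and we do not claim that it improves the oracle complexity of derivative-free optimization in general.

## VI. Examples

Three exactly solvable cases show where the hypotheses cannot be relaxed.

### A. The Step-Size Limit

Take a linear objective, the linear mapping, and $M=d$. With $G=\eta\gamma\nabla z$, condition (13) holds with $\nu=0$. Here $Yv=0$ and $w=0$, so Lemma 2 gives $p=-PG$. For small $\phi$,

$$\phi^+=|\phi-\arctan(s\sin\phi)|=|1-s|\,\phi+O(\phi^3).$$

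The aligned state is unstable for $s>2$ and is not exponentially stable for $s=2$. Thus the limit 2 in Theorem 1 is sharp.

### B. The Gradient Threshold and the Final Error

Let $d\ge4$ be even and $M=d$. Place agent $i$ at $r$ times the $i$th coordinate vector. Writing $x^{(k)}$ for the coordinates of $x$, take $A\ge0$ and

$$z(x)=\frac{A}{\sqrt d}\sum_kx^{(k)}+\frac L2\sum_k(-1)^kx^{(k)}\big(x^{(k)}-r\big).$$

All agents have the same value. Under the exponential mapping they never move, and we may take $v=-(1,\dots,1)/\sqrt d$.

Here $D^2=2r^2$ and $\lambda_2=r^2/d$, so $\mu_*=2Lr\sqrt d$. For $g=\nabla z(x_c)$,

$$\|g\|\sin\phi=\|Pg\|=Lr\sqrt d\,\Big(\frac12-\frac1d\Big)\ge\frac{\mu_*}{8}.$$

For fixed $A>0$, the conditions (19) hold when $r$ and $\eta$ are small. So the error $O(\mu_*/\|g\|)$ in Remark 3 is attained up to a constant, uniformly in these dimensions. For $A=0$, we have $\|g\|\ge\mu_*/8$ while $\phi=\pi/2$ forever. So the threshold also has the right order.

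### C. Large Gradients

The upper bound on $\chi\|g\|D$ in (19) cannot be dropped. Let $d=M=3$ and $z(x)=\|g\|x^{(3)}$. For any $E>0$, put $(\zeta_1,\zeta_2,\zeta_3)=(0,E/2,E)$, $\Omega=\gamma\|g\|$, and

$$x_i(t)=\frac1{\|g\|}\Big((1-e^{-\zeta_i})\cos\Omega t,\ (1-e^{-\zeta_i})\sin\Omega t,\ \zeta_i\Big).$$

By strict concavity of $1-e^{-\zeta}$, the agents are not collinear. Their plane has normal $v=(-\sin\Omega t,\cos\Omega t,0)$, and $\dot x_i=\gamma(1-e^{-\zeta_i})v$. This is a periodic solution under the exponential mapping with $\theta\equiv1$, and it exists for arbitrarily large $\|g\|$. As $\eta\to0$, the discrete iterates follow it on every bounded time interval.

As $E\to0$, the diameter is of order $E/\|g\|$. The triangle has area $E(1-e^{-E/2})^2/(4\|g\|^2)$, so $\sqrt{\lambda_2}$ is of order $E^2/\|g\|$. Thus $\sigma=0$ and $\|g\|D\to0$, while $\chi\|g\|D$ stays of order one. Smallness of $\|g\|D$ alone would therefore not suffice in Theorem 2.

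## VII. Conclusion

We proved that, under small and slowly varying disturbances, the SUSD direction aligns exponentially in discrete time, without an eigenvalue gap or a lower bound on the least eigenvalue. The estimate covers initial directions bounded away from steepest ascent and normalized steps up to any constant below the sharp limit 2. For small swarms under the exponential mapping, alignment comes with stalling. A tempered variant with a formation step avoids this and, when suitably initialized, reaches approximate stationary points. The behavior of the unmodified algorithm with large swarms, or beyond the step-size limit, remains to be described.
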